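\documentclass[11pt]{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{times}
\usepackage{hyperref}

\newcommand\bj{\boldsymbol j}
\newcommand\bk{\boldsymbol k}
\newcommand\bz{\boldsymbol z}
\newcommand\bth{\boldsymbol\theta}
\newcommand\bzero{\boldsymbol 0}
\newcommand\bbR{\mathbb R}
\newcommand\bbZ{\mathbb Z}
\newcommand\bbC{\mathbb C}
\newcommand\bbE{\mathbb E}
\newcommand\cC{\mathcal C}
\newcommand\cE{\mathcal E}
\newcommand\hrho{\widehat\rho}
\newcommand\br[1]{\langle #1\rangle}
\renewcommand\Re{\operatorname{Re}}
\renewcommand\Im{\operatorname{Im}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\arsinh}{arsinh}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}
\title{The photon cost of filling the beamstop\\ in coherent diffraction imaging}
\author{Claude}
\date{Autonomous unpublished manuscript}
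\maketitle

\begin{abstract}
A beamstop hides the low-frequency intensities in a coherent diffraction imaging experiment. Barmherzig et al.\ recover them by linear least squares and, for noisy data, suggest keeping only the outer rings of recovered pixels. We determine how deep \emph{any} method can go at a given dose. We consider a cubical beamstop, an unbounded oversampled detector, Poisson counts, and the worst-case error over bounded real objects supported in a cube, in any dimension. At every hidden pixel we find the minimax error, up to a power of the logarithm of the dose. Each ring has an explicit threshold dose, sharp on the logarithmic scale, and positivity of the object does not lower the threshold for filling the whole ring. Least squares is optimal, up to a power of the hole width, at doses above the threshold for the central pixel. However, even for the outermost ring it needs a dose exponential in the hole width, although a dose independent of the width suffices there.
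\end{abstract}

\section{Introduction}
The detector in a coherent diffraction imaging (CDI) experiment counts photons. The mean count in a pixel is proportional to $|\hrho|^2$, where $\rho$ is the unknown density, and the pixels nearest the forward direction are covered by a beamstop. The resulting weakly constrained modes are a familiar obstacle to reconstruction \cite{Thibault}. Barmherzig, Barnett, Epstein, Greengard, Magland and Rachh \cite{BBEGMR} fill this hole by a linear method that uses only the support of the autocorrelation of $\rho$. Its condition number is exponential in the width of the hole. For Poisson data they propose filling only part of the hole, working inward ring by ring, and they choose the number of rings by trial.

In this paper we ask how many rings the data actually determine. We allow all estimators, including nonlinear ones that solve the phase retrieval problem along the way.

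We keep the parameters of \cite{BBEGMR}. The object lies in a cube of side $\beta/2$, so that its autocorrelation lies in a cube of side $\beta$. The detector pixels have spacing $1/m$, where $m>\beta$. We let the detector be unbounded, which corresponds to $N\to\infty$ in \cite{BBEGMR}. Put
\[
\tau=\frac{\pi\beta}{m}\in(0,\pi),
\]
and rescale so that the pixels are the points of $\bbZ^d$ and the object is supported in $Q=[-\frac\tau2,\frac\tau2]^d$. Then
\[
\hrho(\bk)=\int\rho(\bth)e^{-i\bk\cdot\bth}\,d\bth,\qquad I_{\bk}=|\hrho(\bk)|^2 .
\]
Let $\cC$ be the class of real functions supported in $Q$ with $|\rho|\le\tau^{-d}$, so that $I_{\bk}\le1$. Let $\cC_+$ consist of its non-negative members. The beamstop covers $W=[1-w:w-1]^d$, where $w\ge1$ is an integer. At \emph{dose} $n\ge1$ we observe the independent counts
\[
Y_{\bk}\sim\operatorname{Poisson}(nI_{\bk}),\qquad \bk\in\bbZ^d\setminus W .
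\]
By Parseval's formula the total count is almost surely finite. The smallest worst-case error at a hidden pixel $\bj\in W$ is
\begin{equation}
\cE(\bj,n)=\inf_T\ \sup_{\rho\in\cC}\ \big(\bbE|T(Y)-I_{\bj}|^2\big)^{1/2},
\end{equation}
where $T$ ranges over all functions of the counts. We define $\cE_+\le\cE$ in the same way, using $\cC_+$.

We show that the ring $|\bj|_\infty=r$ becomes recoverable at the dose $n_*(r)=e^{2h(r)}$, where, for $0\le a\le w$,
\begin{equation}\label{eq:h}
h(a)=\int_0^\infty\left[\tau-2\arcsin\left(\sqrt{\frac{y^2+a^2}{y^2+w^2}}\;\sin\frac\tau2\right)\right]dy .
\end{equation}
For any fixed $0<\gamma<1$, the error is bounded below by a constant when $n\le n_*^{1-\gamma}$, and decays like a power of $n$ when $n\ge n_*^{1+\gamma}$. Both bounds are uniform in $w$. In this worst-case sense, we draw three conclusions.
\begin{enumerate}
\item The threshold for filling the entire hole is
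\[
n_*(0)=\left[\frac{1+\tan(\pi\beta/4m)}{1-\tan(\pi\beta/4m)}\right]^{4w}.
\]
This is the square of the exponential factor in the condition number of the linear method. Neither phase retrieval nor positivity improves the exponent.
\item Near the edge of a wide hole, the threshold for $\ell$ rings is
\begin{equation}\label{eq:law}
n_*(w-\ell)=\exp\left[2\pi\ell\,\tan\Big(\frac{\pi\beta}{2m}\Big)\big(1+O(\ell/w)\big)\right].
\end{equation}
\item For partial filling, least squares can be improved exponentially. Up to a power of $w$, it needs a dose of at least $\sec^{4w}(\pi\beta/2m)$ for the first ring alone.
\end{enumerate}

The conditioning of the linear problem has been studied by Slepian \cite{Slepian}, Barnett \cite{Barnett}, and Shah and Urschel \cite{SU}. Integrals like \eqref{eq:h} and \eqref{eq:U} below occur in Slepian's asymptotic analysis of discrete prolate sequences. The closest predecessor of \eqref{eq:law} is due to Landau \cite{Landau}, who showed that samples of accuracy $\epsilon$ allow a band-limited function to be extrapolated over a distance of order $\log(1/\epsilon)$. Sharp rates for other continuation problems appear in \cite{BDM,Trefethen}, and Donoho \cite{Donoho} relates such rates to estimation over convex classes in Gaussian noise. These results do not give lower bounds for CDI, because a non-negative band-limited function of several variables is usually not of the form $|\hrho|^2$, and because photon noise is small wherever the intensity is small. Likelihood methods for diffraction data are developed in \cite{PN,BS}, and Elser and Eisebitt \cite{EE} study dose thresholds for phase retrieval itself. We know of no earlier determination of the dose needed to fill a beamstop.

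The precise results are stated in Section~\ref{s:error}. The estimator is constructed in Section~\ref{s:alg}, and the lower bounds are proved in Sections~\ref{s:noise} and~\ref{s:pos}. Section~\ref{s:ls} treats least squares. Two lemmas from complex analysis are proved in the appendices.

\section{The Optimal Error}\label{s:error}
Unless we say otherwise, $c$ and $C$ are positive constants that depend only on $d$ and $\tau$. We begin with some properties of $h$.

The integrand in \eqref{eq:h} is $g(v)=\tau-2\arcsin(\sqrt{1-v}\,\sin\frac\tau2)$, evaluated at $v=(w^2-a^2)/(w^2+y^2)$. The ratio $g(v)/v$ extends to a positive continuous function of $(\tau,v)\in(0,\pi)\times[0,1]$, and it equals $\tan\frac\tau2+O(v)$. Since $\int_0^\infty v\,dy=\pi(w^2-a^2)/2w$, we obtain \eqref{eq:law} and the first of the estimates
\begin{equation}\label{eq:hprop}
c(w-a)\le h(a)\le C(w-a),\qquad 0<-h'(a)\le\pi\tan\tfrac\tau2\quad(0<a<w).
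\end{equation}
The second holds because the $a$-derivative of the integrand is negative and has modulus at most $2a\tan\frac\tau2/(y^2+a^2)$. For $a=0$, integrating the inverse function gives
\begin{equation}\label{eq:h0}
h(0)=\int_0^\tau\frac{w\sin\frac\theta2\;d\theta}{\sqrt{\cos^2\frac\theta2-\cos^2\frac\tau2}}=2w\log\xi_{\tau/2},
\qquad
\xi_\alpha=\frac{1+\sin\alpha}{\cos\alpha}=\frac{1+\tan\frac\alpha2}{1-\tan\frac\alpha2}.
\end{equation}

Next, set $U_a(x)=0$ for $|x|\le a$, and
\begin{equation}\label{eq:U}
U_a(x)=2\int_a^{|x|}\arsinh\left(\sqrt{\frac{t^2-a^2}{w^2-t^2}}\;\sin\frac\tau2\right)dt\qquad\text{for }a<|x|\le w .
\end{equation}
For fixed $x$, this is a non-increasing function of $a$. Put
\[
s=\tfrac12\log n,\qquad L=2+\min(w,\log n),\qquad a_n=\min\{a\in[0,w]:h(a)\le s\}.
\]
Thus $h(a_n)=s$ unless $a_n=0$. By \eqref{eq:hprop},
\begin{equation}\label{eq:L}
w-a\le CL\quad\text{and}\quad h(a)\le CL\qquad\text{for }a_n\le a\le w .
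\end{equation}
The exponent of the optimal error is
\begin{equation}
\Phi(\bj,n)=\min_{a_n\le a\le w}\Big[s-h(a)+\sum_{i=1}^dU_a(j_i)\Big].
\end{equation}

\begin{theorem}\label{t:main}
Fix $d\ge1$ and $0<\tau<\pi$. For all $w\ge1$, $n\ge1$ and $\bj\in W$,
\begin{equation}\label{eq:main}
L^{-C}e^{-\Phi(\bj,n)}\le\cE(\bj,n)\le L^{C}e^{-\Phi(\bj,n)} .
\end{equation}
The upper bound is achieved by an estimator that is linear in the counts. If $\Phi'$ is defined like $\Phi$, with some $\tau'\in(0,\tau)$ in place of $\tau$, then also
\begin{equation}\label{eq:slack}
\cE(\bj,n)\ge c(d,\tau,\tau')\,e^{-\Phi'(\bj,n)} .
\end{equation}
If $\bj$ lies on a coordinate axis, both lower bounds hold for $\cE_+$ as well.
\end{theorem}

Before proving this, we deduce the threshold described in the introduction.

\begin{theorem}\label{t:thr}
For $0<\gamma<1$ there are $c,C>0$, depending only on $d,\tau,\gamma$, with the following property. For all $w\ge1$, $n\ge1$ and $\bj\in W$, with $r=|\bj|_\infty$,
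\[
\cE(\bj,n)\ge c\ \text{ if }n\le n_*(r)^{1-\gamma},\qquad
\cE(\bj,n)\le Cn^{-c}\ \text{ if }n\ge n_*(r)^{1+\gamma}.
\]
The same holds for $\cE_+$ at the pixels where the ring meets the coordinate axes.
\end{theorem}

\begin{proof}
Suppose that $s\le(1-\gamma)h(r)$. By the continuity of $g(v)/v$, we can choose $\tau'<\tau$, independent of $w$ and $r$, so that replacing $\tau$ by $\tau'$ multiplies $h$ by a factor of at least $1-\gamma$. For the parameter $\tau'$ we then have $a_n\ge r$ and $h(a_n)=s$. Hence $\Phi'=0$, and \eqref{eq:slack} applies.

Suppose instead that $s\ge(1+\gamma)h(r)$, so that $s-h(r)\ge\gamma s/2$. Let $a\in[a_n,w]$. Either $s-h(a)\ge\gamma s/4$, or $h(a)-h(r)\ge\gamma s/4$. In the second case \eqref{eq:hprop} gives $r-a\ge cs$ and $w-a\le Cs$. For $\frac{a+r}2\le t\le r$ it follows that
\[
\frac{t^2-a^2}{w^2-t^2}\ge\frac{t^2-a^2}{w^2-a^2}\ge\Big(\frac{t-a}{w-a}\Big)^2\ge c,
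\]
and so $U_a(r)\ge cs$. Therefore $\Phi\ge cs$, and \eqref{eq:main} gives the upper bound.
\end{proof}

By symmetry we assume from now on that every $j_i\ge0$.

\section{The Recovery Algorithm}\label{s:alg}
The estimator comes from Lagrange interpolation, with some of the nodes placed inside the hole. Dropping those nodes introduces a bias, but including them makes the weights on the measured pixels much smaller. The nodes are supplied by the following lemma, proved in Appendix~\ref{A}. We write $z=x+iy$ and $\br z=2+|z|$.

\begin{lemma}\label{l:G}
Let $a\in[a_n,w]$, let $0\le r<w$ be an integer, and let $\epsilon\in\bbR$ satisfy $|\epsilon|\le\min(\tau,\pi-\tau)/L$. There are a number $b\ge w$, an even continuous function $u$ on $\bbC$, and an even entire function $G$, real on $\bbR$, such that $G(r)=1$ and the following hold.
\begin{enumerate}
\item[(i)] The function $u(z)-\tau|y|$ is bounded. On the real axis $-h(a)\le u\le0$, with $u=-U_a$ for $|x|\le w$ and $u=-h(a)$ for $|x|\ge b$.
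\item[(ii)] The zeros of $G$ are simple and form a set $\Lambda\subset\bbZ$. It contains every integer with $w\le|k|\le b$, and none with $a\le|k|<w$.
\item[(iii)] For $z\notin\Lambda$,
\[
\br{z-r}^{-C}\le\frac{|G(z)|}{\min(1,\dist(z,\Lambda))\;e^{u(z)+U_a(r)+\epsilon|y|}}\le\br{z-r}^{C}.
\]
\item[(iv)] $G=G_1G_2$, where each $G_l$ is even, entire and real on $\bbR$, with $G_l(r)=1$ and
\[
|G_l(z)|\le\br{z-r}^Ce^{(u(z)+U_a(r)+\epsilon|y|)/2}.
\]
\end{enumerate}
\end{lemma}

Fix a smooth even probability density $\varphi$, supported in $[-1,1]$, with $\widehat\varphi\ge0$. For $0<\eta\le1$ let $\varphi_\eta(\theta)=\eta^{-1}\varphi(\theta/\eta)$, and let $\chi$ be its Fourier transform. Then $\chi(0)=1$ and, for every $K\geq 0$,
\begin{equation}\label{eq:chi}
|\chi(z)|\le C_K\eta^{-K}\br z^{-K}e^{\eta|y|}.
\end{equation}

\begin{lemma}\label{l:interp}
For $a$ and $r$ as above, there are real sequences $H,M\in\ell^1(\bbZ)$, supported on the hidden pixels $|k|<w$ and the measured pixels $|k|\ge w$ respectively, such that
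\begin{equation}\label{eq:interp}
f(r)=\sum_k(H_k+M_k)f(k)
\end{equation}
for every entire function $f=O(e^{\tau|y|})$. They satisfy
\[
\|H\|_1\le L^Ce^{-U_a(r)},\qquad\|M\|_1\le L^Ce^{h(a)-U_a(r)} .
\]
If $a=0$ then $H=0$. If $a=w$ we may take $H=\delta_r$ and $M=0$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{l:G} with $\epsilon=\eta=\min(\tau,\pi-\tau)/4L$. By (i), (iii) and \eqref{eq:chi}, the function $f(z)\chi(z-r)/[(z-r)G(z)]$ decays faster than any power on circles of large half-integer radius about the origin. Its residues therefore sum to zero. This is \eqref{eq:interp}, with weight
\[
\frac{\chi(k-r)}{(r-k)G'(k)}
\]
at $k\in\Lambda$. Letting $z\to k$ in (iii), we see that this weight has modulus at most $L^C\br{k-r}^{-2}e^{-U_a(r)-u(k)}$. Finally, $u(k)=0$ at the hidden nodes and $u(k)\ge-h(a)$ at the measured ones.
\end{proof}

We now combine the coordinates. Choose levels $w=a^0>a^1>\dots>a^p=a_n$, with $p\le CL$, so that $h$ increases by at most $1$ at each step. Let $H_i^q,M_i^q$ be the sequences of Lemma~\ref{l:interp} for $a=a^q$ and $r=j_i$, with $H_i^0=\delta_{j_i}$ and $M_i^0=0$. Define the weights
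\begin{equation}\label{eq:weights}
A=\sum_{q=0}^{p-1}\sum_{i=1}^d H_1^{q+1}\otimes\dots\otimes H_{i-1}^{q+1}\otimes\big(M_i^{q+1}-M_i^q\big)\otimes H_{i+1}^q\otimes\dots\otimes H_d^q .
\end{equation}
Each term vanishes on $W$, so
\[
T(Y)=\frac1n\sum_{\bk\notin W}A_{\bk}Y_{\bk}
\]
uses only measured data.

\begin{proof}[Proof of the upper bound in Theorem~\ref{t:main}]
The intensity extends to the entire function $I(\bz)=\hrho(\bz)\hrho(-\bz)$, which is bounded by $\exp(\tau\sum_i|\Im z_i|)$. When $A$ is paired with such a function, \eqref{eq:interp} lets us replace $M_i^{q+1}-M_i^q$ by $H_i^q-H_i^{q+1}$. The sum \eqref{eq:weights} then telescopes, first in $i$ and then in $q$, and we obtain
\[
\bbE\,T=I_{\bj}-\sum_{\bk}(H_1^p\otimes\dots\otimes H_d^p)_{\bk}\,I_{\bk}.
\]
The bias is zero if $a_n=0$. Otherwise $h(a_n)=s$, and the bias has modulus at most $L^C\exp(-\sum_iU_{a_n}(j_i))\le L^Ce^{-\Phi}$. Since $U_{a^{q+1}}\ge U_{a^q}$, we also have
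\begin{equation}\label{eq:Anorm}
\|A\|_1\le L^C\max_{a_n\le a\le w}\exp\Big(h(a)-\sum_iU_a(j_i)\Big)=L^C\sqrt n\,e^{-\Phi}.
\end{equation}
The variance of $T$ is $n^{-1}\sum A_{\bk}^2I_{\bk}\le n^{-1}\|A\|_1^2$, which completes the proof.
\end{proof}

\section{The Effects of Photon Noise}\label{s:noise}
To prove the lower bounds we construct two objects that the counts cannot distinguish. We use Le Cam's two-point argument \cite{Tsybakov} in the following form.

\begin{lemma}\label{l:two}
If $\rho_\pm\in\cC$ and $n\sum_{\bk\notin W}(|\hrho_+(\bk)|-|\hrho_-(\bk)|)^2\le1$, then every estimator of $I_{\bj}$ has root mean square error at least $|I^+_{\bj}-I^-_{\bj}|/4e$ for one of the two objects.
\end{lemma}

\begin{proof}
The two laws $\mathbb P_\pm$ of the counts have Hellinger affinity
\[
\int\sqrt{d\mathbb P_+d\mathbb P_-}=\exp\Big(-\frac n2\sum_{\bk\notin W}(|\hrho_+(\bk)|-|\hrho_-(\bk)|)^2\Big)\ge e^{-1/2}.
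\]
By the Cauchy--Schwarz inequality, $\int\min(d\mathbb P_+,d\mathbb P_-)\ge1/2e$. The sum of the two mean absolute errors is at least $|I^+_{\bj}-I^-_{\bj}|$ times this integral.
\end{proof}

Thus it is the amplitudes that must be close on the detector. We achieve this with transforms $P_1\pm\delta P_2-iB$, where $P_1,P_2,B$ are real. The two intensities differ by $4\delta P_1P_2$, regardless of $B$. The term $B$ keeps the detector bright, so that photon noise conceals this difference. It is provided by the next lemma.

\begin{lemma}\label{l:B}
Let $\mu$ be an even probability measure on $\bbR^d$, and let $\omega>0$ be a function on $\bbZ^d$ with $\sum\omega\le1$. There is a real odd continuous function $\sigma$, with $|\sigma|\le1$, such that $\widehat{\sigma\mu}=-iB$, where $B$ is real and
\[
|B(\bk)|\ge\tfrac12\,\omega(\bk)^2\int\sin^2(\bk\cdot\bth)\,d\mu(\bth)\qquad\text{for all }\bk\in\bbZ^d .
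\]
\end{lemma}

\begin{proof}
Take $\sigma=\sum t_{\bk}\omega(\bk)\sin(\bk\cdot\bth)$, with the $t_{\bk}$ independent and uniform on $[-1,1]$. Then $B(\bk)=\int\sigma\sin(\bk\cdot\bth)\,d\mu$ is an affine function of $t_{\bk}$ with slope $\omega(\bk)\int\sin^2(\bk\cdot\bth)\,d\mu$. The inequality therefore fails at $\bk$ with probability at most $\omega(\bk)/2$, and these probabilities sum to less than $1$.
\end{proof}

We prove the lower bounds in \eqref{eq:main} and \eqref{eq:slack} together.
\begin{itemize}
\item For \eqref{eq:main}, take $\eta=\min(\tau,\pi-\tau)/4L$ and use Lemma~\ref{l:G} with $\epsilon=-4\eta$.
\item For \eqref{eq:slack}, take $\eta=(\tau-\tau')/4$ and use Lemma~\ref{l:G} for the parameter $\tau'$, with $\epsilon=0$. In this case $h$, $U_a$ and $a_n$ refer to $\tau'$, and constants may depend on $\tau'$.
\end{itemize}
In this section and the next, $X\lesssim X'$ means $X\le C\eta^{-C}X'$. In both cases it suffices to show, for each $a\in[a_n,w]$, that
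\begin{equation}\label{eq:goal}
\cE(\bj,n)\gtrsim\exp\Big(h(a)-s-\sum_iU_a(j_i)\Big).
\end{equation}

Put $\alpha=\frac\tau2-\eta\in[\frac\tau4,\frac\tau2]$. For an integer $0\le r<w$, and $l=1,2$, define
\begin{gather*}
p_{l,r}(z)=e^{-U_a(r)/2}\,G_l(z)\,[\chi(z-r)+\chi(z+r)],\\
\omega_r(x)=\tfrac14\br{\dist(x,\{0,r,-r\})}^{-2}.
\end{gather*}
Note that $\sum_{k\in\bbZ}\omega_r(k)<1$. Lemma~\ref{l:G}, the evenness of $G_l$, and \eqref{eq:chi} give
\begin{equation}\label{eq:p}
\begin{gathered}
p_{l,r}(r)\ge e^{-U_a(r)/2},\qquad|p_{l,r}(x)|\lesssim\omega_r(x)^2\quad(x\in\bbR),\\
|p_{1,r}(k)\,p_{2,r}(k)|\lesssim e^{-h(a)}\omega_r(k)^4\quad(k\in\bbZ,\ |k|\ge w).
\end{gathered}
\end{equation}
For the last estimate, observe that the product vanishes when $w\le|k|\le b$, and that $u=-h(a)$ beyond $b$. In both of our cases $G_l$ has exponential type at most $\frac\tau2-2\eta$. By the Paley--Wiener theorem and \eqref{eq:p}, $p_{l,r}$ is the Fourier transform of a real even function, supported in $[-\alpha,\alpha]$, of modulus $\lesssim1$.

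\begin{proof}[Proof of \eqref{eq:goal}]
Let $P_l(\bk)=\prod_ip_{l,j_i}(k_i)$ and $\omega(\bk)=\prod_i\omega_{j_i}(k_i)$. Apply Lemma~\ref{l:B} with $\mu$ uniform on $Q$. For $\bk\ne\bzero$ we have
\[
\int\sin^2(\bk\cdot\bth)\,d\mu=\frac{1-\widehat\mu(2\bk)}2\ge\frac12\Big(1-\frac{\sin\tau}\tau\Big),
\]
so $|B(\bk)|\ge c\,\omega(\bk)^2$. For $0<\delta\le1$, put $F_\pm=P_1\pm\delta P_2-iB$. These are the transforms of real functions, supported in $Q$, of modulus $\lesssim1$. Hence there is $\lambda$, with $1\lesssim\lambda\le1$, such that $\lambda F_\pm=\hrho_\pm$ and $\rho_\pm\in\cC$.

For $\bk\notin W$, at least one coordinate satisfies $|k_i|\ge w$, and \eqref{eq:p} gives
\[
\big||F_+(\bk)|-|F_-(\bk)|\big|\le\frac{4\delta|P_1(\bk)P_2(\bk)|}{2|B(\bk)|}\lesssim\delta e^{-h(a)}\omega(\bk)^2 .
\]
Since $h(a)\le s$, the hypothesis of Lemma~\ref{l:two} holds for some $\delta\le1$ with $\delta\gtrsim e^{h(a)-s}$. At the hidden pixel,
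\[
I^+_{\bj}-I^-_{\bj}=4\lambda^2\delta P_1(\bj)P_2(\bj)\gtrsim\delta\exp\Big(-\sum_iU_a(j_i)\Big).\qedhere
\]
\end{proof}

\section{The Effects of Positivity}\label{s:pos}
We now prove \eqref{eq:goal} for $\cE_+$ at $\bj=(r,0,\dots,0)$, which completes the proof of Theorem~\ref{t:main}. We cannot simply add a positive constant to the objects above, since its transform would interfere with $P_2$ on the detector. Instead we use one construction along the axis and another across it. The second is based on the Dolph--Chebyshev window \cite{Dolph} and is carried out in Appendix~\ref{B}.

\begin{lemma}\label{l:cheb}
For $\alpha\in[\frac\tau4,\frac\tau2]$ and $w\ge1$ there are even functions $0\le\psi_2\le\psi_1$, supported in $[-\alpha,\alpha]$, such that $\int\psi_1=1$, $\int\psi_2\ge c$, $\psi_1\ge c$ on $(-\alpha/w,\alpha/w)$, and
\[
|\widehat\psi_1(k)\,\widehat\psi_2(k)|\le Cw^2\xi_\alpha^{-2w}\qquad\text{for all integers }|k|\ge w .
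\]
\end{lemma}

We will need the estimate
\begin{equation}\label{eq:enough}
w^{d+1}\xi_\alpha^{-2w}\lesssim e^{-h(a)} .
\end{equation}
In the case of \eqref{eq:slack} it follows from \eqref{eq:h0}, because $\alpha>\tau'/2$. In the case of \eqref{eq:main}, fix a large constant $C_1$. If $w\le C_1L$, then $w\eta\le C$, and the left side is at most $CL^{d+1}e^{-h(0)}$. If $w>C_1L$, the left side is at most $C\xi_{\tau/4}^{-w}$, which is at most $Ce^{-h(a)}$ by \eqref{eq:L}.

\medskip\noindent\emph{Along the axis.}
Let $\mu_0$ be a unit point mass at $-\alpha$ plus the constant density $1/8\alpha$ on $[-\alpha,\alpha]$. Then $\frac34\le|\widehat\mu_0|\le\frac54$ on $\bbR$. Let $f=\lambda p_{1,r}p_{2,r}$, with $0<\lambda\le1$ to be chosen. It is the transform of a bounded real even function $\check f$ supported in $[-2\alpha,2\alpha]$. We seek a real function $q$ on $[-\alpha,\alpha]$ with
\begin{equation}\label{eq:q}
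2\Re\big(\overline{\widehat\mu_0}\,\widehat q\,\big)=f\quad\text{on }\bbR .
\end{equation}
After Fourier inversion, this equation reads
\[
q(t-\alpha)+\frac1{8\alpha}\int_{t-\alpha}^{\alpha}q+\frac1{8\alpha}\int_{-\alpha}^{\alpha-t}q=\check f(t),\qquad0<t<2\alpha .
\]
The two integral terms together have norm at most $\frac12$ on $L^\infty$, so there is a solution with $\|q\|_\infty\le2\|\check f\|_\infty$. We choose $\lambda\gtrsim1$ so that $|q|\le1/8\alpha$. Then $|q|\le\mu_0$ as measures.

\medskip\noindent\emph{Across the axis.}
Write $\bk=(k_1,\bk')$, and keep the weight $\omega$ of Section~\ref{s:noise}. For $l=1,2$, let $\mu_l$ be the measure on $\bbR^{d-1}$ with density $\psi_l^{\otimes(d-1)}$. Apply Lemma~\ref{l:B} to $\mu_1$, with weight $\prod_{i\ge2}\omega_0(k_i)\ge\omega(\bk)$. If $|\bk'|_\infty\ge w$, the mean of $\sin^2(\bk'\cdot\bth')$ over $(-\alpha/w,\alpha/w)^{d-1}$ is at least $c$. Consequently
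\begin{equation}\label{eq:Blow}
|B(\bk')|\ge c\,w^{1-d}\omega(\bk)^2\qquad\text{for }|\bk'|_\infty\ge w .
\end{equation}
If $d=1$, we simply take $\widehat\mu_1=\widehat\mu_2=1$ and $\sigma=B=0$.

\medskip\noindent\emph{The two objects.}
For $|t|\le1$ and $0<\delta\le1$, the measures
\[
\nu_\pm=\mu_0\otimes\mu_1+\tfrac12\,q\otimes(t\sigma\mu_1\pm\delta\mu_2)
\]
are non-negative, are supported in $[-\alpha,\alpha]^d$, and have mass at most $\frac52$. Their transforms are
\[
F_\pm=X+tZ\pm\tfrac\delta2\,\widehat q\,\widehat\mu_2,\qquad X=\widehat\mu_0\widehat\mu_1,\qquad Z=-\tfrac i2\,\widehat q\,B .
\]
The term $Z$ is in quadrature with $\widehat q\,\widehat\mu_2$, so \eqref{eq:q} gives
\begin{equation}\label{eq:diff}
|F_+(\bk)|^2-|F_-(\bk)|^2=\delta f(k_1)\,\widehat\mu_1(\bk')\,\widehat\mu_2(\bk').
\end{equation}

We choose $t$ to avoid cancellation between $X$ and $tZ$. Let $t$ be uniform on $[-1,1]$, and let $0<\epsilon\le\frac12$. At a given $\bk$, the event $|X+tZ|<\epsilon\max(|X|,|Z|)$ is empty if $|Z|\le|X|/2$, and otherwise has probability at most $2\epsilon$. Taking $\epsilon=\omega(\bk)/4$, we find a $t$ for which
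\[
|F_+|+|F_-|\ge2|X+tZ|\ge\tfrac12\,\omega\max(|X|,|Z|)\qquad\text{on }\bbZ^d .
\]

Now let $\bk\notin W$ be a pixel where \eqref{eq:diff} is not zero. If $|k_1|\ge w$, we bound the maximum below by $|X|$ and use \eqref{eq:p}. If $|\bk'|_\infty\ge w$, we bound it below by $|Z|$, and use $|f|\le\frac52|\widehat q\,|$, Lemma~\ref{l:cheb}, \eqref{eq:Blow} and \eqref{eq:enough}. In either case,
\[
\big||F_+(\bk)|-|F_-(\bk)|\big|\lesssim\delta e^{-h(a)}\omega(\bk)^{-3}.
\]

Finally, convolve $\nu_\pm$ with the non-negative function
\[
\kappa(\bth)=(1+\cos r\theta_1)\prod_i\varphi_\eta(\theta_i),
\]
for which $|\widehat\kappa|\lesssim\omega^4$ and $\widehat\kappa(\bj)\ge\frac12$. The results are smooth, non-negative, supported in $Q$, and of size $\lesssim1$. After multiplication by a common factor $\gtrsim1$, they become objects $\rho_\pm\in\cC_+$. Outside $W$ their amplitudes differ by $\lesssim\delta e^{-h(a)}\omega(\bk)$, so Lemma~\ref{l:two} again applies with $\delta\gtrsim e^{h(a)-s}$. By \eqref{eq:diff} and \eqref{eq:p}, $I^+_{\bj}-I^-_{\bj}\gtrsim\delta e^{-U_a(r)}$. Since $U_a(0)=0$, this is \eqref{eq:goal} for $\cE_+$. \qed

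\section{Partial Filling and Least Squares}\label{s:ls}
Let $V\subset\ell^2(\bbZ^d)$ consist of the Fourier coefficients of $L^2$ functions supported in $[-\tau,\tau]^d$. The method of \cite{BBEGMR} completes the data $Y/n$ on $W$ so as to minimize the energy of the autocorrelation outside this cube. Equivalently, it finds the element of $V$ closest to the data in $\ell^2(\bbZ^d\setminus W)$, and evaluates it on $W$. This element is unique, because $W$ is finite and a nonzero trigonometric polynomial cannot vanish on an open set. Let $\cE_{LS}(\bj,n)$ be the worst-case root mean square error of this method over $\cC$, and set
\[
\Psi(\bj)=\max_{0\le a\le w}\Big[h(a)-\sum_iU_a(j_i)\Big].
\]

\begin{theorem}\label{t:ls}
For all $w\ge1$, $n\ge1$ and $\bj\in W$,
\[
(w+2)^{-C}\le\sqrt n\,e^{-\Psi(\bj)}\,\cE_{LS}(\bj,n)\le(w+2)^C .
\]
In particular, $\cE_{LS}\le(w+2)^C\cE$ at every hidden pixel when $n\ge n_*(0)$. On the other hand, at $\bj=(w-1,0,\dots,0)$ and for every $n\ge1$,
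\[
\cE_{LS}(\bj,n)\ge\frac{\sec^{2w}(\tau/2)}{(w+2)^C\sqrt n},\qquad\text{whereas}\qquad\cE(\bj,n)\le Cn^{-c}.
\]
\end{theorem}

\begin{proof}
The least squares value is $n^{-1}\sum D_{\bk}Y_{\bk}$, where $D$ has the smallest $\ell^2$ norm among all weights on $\bbZ^d\setminus W$ that reproduce the value at $\bj$ of every element of $V$. It is unbiased, and its variance is $n^{-1}\sum|D_{\bk}|^2I_{\bk}$. Hence $\sqrt n\,\cE_{LS}$ does not depend on $n$, and it suffices to estimate it at $n=n_*(0)$.

For $n\ge n_*(0)$ we have $a_n=0$ and $\Phi=s-\Psi$. The lower bound then follows from Theorem~\ref{t:main}, since $\cE_{LS}\ge\cE$. The weights \eqref{eq:weights} are exact on $V$ in this case, so $\|D\|_2\le\|A\|_1$, and \eqref{eq:Anorm} gives the upper bound. Comparing with \eqref{eq:main} gives the second assertion.

For the last assertion, integrate the inverse function in \eqref{eq:U}:
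\[
U_0(w)=2w\int_0^\infty\left(1-\frac{\sinh t}{\sqrt{\cosh^2t-\cos^2\frac\tau2}}\right)dt=2w\log\big(1+\sin\tfrac\tau2\big).
\]
On a coordinate axis, therefore, $\Psi\ge h(0)-U_0(w)=2w\log\sec\frac\tau2$. The bound on $\cE$ follows from Theorem~\ref{t:thr}, because $h(w-1)\le\pi\tan\frac\tau2$ and $\cE\le1$.
\end{proof}

\begin{example}
The tables in \cite{BBEGMR} include the case $\beta=1.5$, $m=3$, for which $\tau=\pi/2$. To leading order in the exponents, the doses are as follows.
\begin{center}
\begin{tabular}{|l|l|}
\hline
Task & Dose\\ \hline
Whole hole, best method or least squares & $(1+\sqrt2)^{4w}\approx34^{\,w}$\\ \hline
Outer $\ell$ rings, $1\ll\ell\ll w$, best method & $e^{2\pi\ell}\approx535^{\,\ell}$\\ \hline
Outermost ring, least squares & at least $4^{\,w}$\\ \hline
\end{tabular}
\end{center}
Raising the parameter $k_0$ of \cite{BBEGMR} by one adds three rings, and multiplies $\sqrt{n_*(0)}$ by $(1+\sqrt2)^6\approx198$. The norms tabulated there for $N=256$ and $k_0=2,3,4$ grow by factors of $176$ and $182$.
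\end{example}

\section{Conclusions}
For cubical beamstops and supports, we have found how far the hole can be filled at each dose, in the worst case over bounded real objects. At high dose the linear method of \cite{BBEGMR} has the best possible exponent. At lower dose a central cube, of half-width about $a_n$, cannot be recovered by any method. The rings around it can be recovered, but in general not by keeping the outer part of the least squares solution. The biased linear estimator \eqref{eq:weights} recovers them with the optimal exponent.

The results have several limits. Particular objects may be easier than the worst case. The lower bounds apply unchanged to a finite detector, but the upper bound was proved for an unbounded one. For non-negative objects we proved the lower bounds only on the coordinate axes; this fixes the threshold for each complete ring, but not for each pixel in it. Finally, we have not computed the constants in \eqref{eq:main}, so the theorems do not give numerical error bars for a hole a few pixels wide.

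\appendix
\section{Appendix}\label{A}
Here we prove Lemma~\ref{l:G}. We construct a potential whose density never exceeds that of the pixel lattice, and then round this density to a set of integers. The use of such constrained densities for discrete extremal problems is due to Rakhmanov \cite{Rakhmanov}, and the rounding is a standard device for canonical products \cite{Levin}.

\medskip\noindent\emph{The potential.}
If $a=w$, put $\Theta\equiv\tau$ and $b=w$. If $a<w$, the equation
\begin{equation}\label{eq:Theta}
\sin^2\frac{\Theta(z)}2=\frac{z^2-a^2}{z^2-w^2}\,\sin^2\frac\tau2
\end{equation}
defines a conformal map $\Theta$ from the first quadrant onto the half-strip $\{0<\Re\Theta<\pi,\ \Im\Theta<0\}$. Indeed, the two sides map the half-strip and the quadrant conformally onto the lower half-plane. Let $b>w$ be the point where the right side equals $1$. The map is continuous up to the boundary, apart from a logarithmic singularity at $w$. From \eqref{eq:Theta} we read off that:
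\begin{itemize}
\item $\Theta$ is real on $[0,a]$, on $[b,\infty)$, and on the positive imaginary axis;
\item $\Theta=-iU_a'$ on $(a,w)$;
\item $\Re\Theta=\pi$ on $(w,b)$.
\end{itemize}
Define $u(z)=\Im\int_0^z\Theta$ in the first quadrant, and extend it evenly in $x$ and in $y$. In the quadrant, $u_x=\Im\Theta\le0$ and $u_y=\Re\Theta$.

Since $\Theta=\tau+O(|z|^{-2})$, the function $u-\tau|y|$ has a limit at infinity. Computing it along the imaginary axis, we find from \eqref{eq:h} that the limit is $-h(a)$. On the positive real axis $u$ is non-increasing, equals $-U_a$ up to $w$, and is constant beyond $b$. This proves (i).

Put $\varrho(x)=\Re\Theta(|x|)/\pi\in[0,1]$. Then
\begin{equation}\label{eq:pot}
u(z)+\epsilon|y|=\int_0^\infty\log\Big|1-\frac{z^2}{t^2}\Big|\,\Big(\varrho(t)+\frac\epsilon\pi\Big)dt .
\end{equation}
To see this, note that $u$ is harmonic across the imaginary axis, where $u_x=0$. Both sides of \eqref{eq:pot} therefore have the same distributional Laplacian, namely the measure $2\pi(\varrho+\epsilon/\pi)\,dx$ on $\bbR$. Their difference is harmonic, even, of at most linear growth, and zero at the origin. Hence it vanishes.

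\medskip\noindent\emph{The nodes.}
For real $x$, \eqref{eq:L} gives
\[
\left|\frac{x^2-a^2}{x^2-w^2}-1\right|\le\frac{2(w-a)}{\big||x|-w\big|}\le\frac{CL}{\big||x|-w\big|}.
\]
Let $E=\{x:\big||x|-w\big|\le C_0L\}$. For a large constant $C_0$, we have $\Theta(|x|)\in[\frac\tau2,\frac{\tau+\pi}2]$ outside $E$. In particular $E\supset(a,b)$, and $0\le\varrho+\epsilon/\pi\le1$ outside $E$. Let $\tilde\varrho$ equal $\varrho$ on $E$ and $\varrho+\epsilon/\pi$ elsewhere. Then $0\le\tilde\varrho\le1$ and $\int|\tilde\varrho-\varrho-\epsilon/\pi|\le C$.

Select the positive integers $k$ for which $\lfloor\int_0^k\tilde\varrho\rfloor>\lfloor\int_0^{k-1}\tilde\varrho\rfloor$. Since $\tilde\varrho=0$ on $(a,w)$ and $\tilde\varrho=1$ on $(w,b)$, at most one selected integer lies in $[a,w)$, and every integer in $[w+1,b]$ is selected. Delete that one integer and $r$, if present, and add $w$. Let $\Lambda$ consist of the resulting integers and their negatives. Then (ii) holds for
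\[
G(z)=\prod_{k\in\Lambda,\ k>0}\frac{k^2-z^2}{k^2-r^2}.
\]
By construction, the signed measure $\sum_{k\in\Lambda}\delta_k-(\varrho+\epsilon/\pi)\,dt$ has a primitive $\Delta$ with $|\Delta|\le C$.

\medskip\noindent\emph{The estimates.}
By \eqref{eq:pot},
\[
\log|G(z)|-u(z)-\epsilon|y|+u(r)=\lim_{R\to\infty}\int_{-R}^R\big(\log|t-z|-\log|t-r|\big)\,d\Delta(t).
\]
Replace both logarithms by $\log^+$. Since $\Lambda\subset\bbZ\setminus\{r\}$ and $\varrho$ is bounded, the part removed is $\log\min(1,\dist(z,\Lambda))+O(1)$.

The new integrand tends to zero at infinity, and its total variation is at most $C\log\br{z-r}$. Indeed, on $|t-r|\le2\br{z-r}$ each of its two terms has variation of this size, and elsewhere its derivative is $O(|z-r|/|t-r|^2)$. Integration by parts now gives (iii).

For (iv), assign the positive elements of $\Lambda$ alternately to two sets, and let $G_1,G_2$ be the corresponding subproducts. Each of their zero sets has bounded discrepancy with respect to the density $\frac12(\varrho+\epsilon/\pi)$, so the same argument applies. \qed

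\section{Appendix}\label{B}
Here we prove Lemma~\ref{l:cheb}. Let $v(\theta)=\cos\theta/\cos\alpha$, let $T_\nu$ be the Chebyshev polynomial of degree $\nu$, and put
\[
g_\nu(\theta)=\frac{T_\nu(v)}{\sqrt{v^2-1}}\quad\text{for }|\theta|<\alpha,\qquad g_\nu=0\text{ elsewhere}.
\]
We take $\psi_1=g_w/\widehat g_w(0)$ and $\psi_2=g_{w-1}/\widehat g_w(0)$. For $v\ge1$ we have $T_{w-1}\le T_w\le2vT_{w-1}$, so $\psi_2\le\psi_1$ and $\int\psi_2\ge c$.

Write $T_w(v)=\frac12(\zeta^w+\zeta^{-w})$, where $\zeta=v+\sqrt{v^2-1}$. On $(-\alpha,\alpha)$ we have $\xi_\alpha e^{-C|\theta|}\le\zeta\le\xi_\alpha$. Hence $g_w\ge c\,\xi_\alpha^w$ for $|\theta|<\alpha/w$, and
\[
c\,\xi_\alpha^w/w\le\widehat g_w(0)\le C\xi_\alpha^w .
\]
By evenness, it remains to show that
\begin{equation}\label{eq:prod}
|\widehat g_w(k)\,\widehat g_{w-1}(k)|\le C\qquad\text{for integers }k\ge w .
\end{equation}
One of these factors can be exponentially large. We show that the other is then correspondingly small.

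Using the principal square root, define on the complement of $[-\alpha,\alpha]+\pi\bbZ$ the holomorphic functions
\[
R(\theta)=-\frac{i\sin\theta}{\cos\alpha}\sqrt{1-\frac{\sin^2\alpha}{\sin^2\theta}},\qquad\zeta=v+R .
\]
Then $R^2=v^2-1$, and $R$ is positive on the upper edge of the slit $(-\alpha,\alpha)$ and negative on the lower edge. Both $R$ and $\zeta$ change sign under $\theta\mapsto\theta+\pi$. The equality $|\zeta|=1$ forces $v\in[-1,1]$, and hence $\theta\in\bbR$. Thus $|\zeta|>1$ in the upper half-plane and $|\zeta|<1$ in the lower.

For $y\ge0$ put $\lambda(y)=\arsinh(\sinh y/\cos\alpha)\le y+C$. On the lines $\Im\theta=\pm y$, the point $v$ lies on the ellipse with semi-axes $\cosh y/\cos\alpha\ge\cosh\lambda(y)$ and $\sinh\lambda(y)$. Since $v=\frac12(\zeta+\zeta^{-1})$, it follows that
\begin{equation}\label{eq:zeta}
\big|\log|\zeta|\big|\ge\lambda(y),\qquad\text{with equality when }\Re\theta=\pm\tfrac\pi2 .
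\end{equation}
Moreover, $|R|^2\cos^2\alpha=|\sin(\theta-\alpha)\sin(\theta+\alpha)|$. So the integral of $1/|R|$ is at most $C$ over each line $\Re\theta=\pm\frac\pi2$, and at most $Ce^{-y}$ over the segment $\{|\Re\theta|\le\frac\pi2,\ \Im\theta=-y\}$.

Let $\nu\in\{w-1,w\}$. The jump of $\zeta^\nu/R$ across the slit is $2g_\nu$, so
\[
2\widehat g_\nu(k)=\oint\frac{\zeta^\nu e^{ik\theta}}R\,d\theta,
\]
taken clockwise around $[-\alpha,\alpha]$. Since $k\ge\nu$, the integrand decays as $\Im\theta\to+\infty$. For any $y>0$ we may therefore move the contour to the boundary of $\{|\Re\theta|\le\frac\pi2,\ \Im\theta\ge-y\}$. Set
\[
K=\sup_{y\ge0}e^{w\lambda(y)-ky}\in[1,\infty).
\]

If $\nu+k$ is even, let $y\to0$. By \eqref{eq:zeta}, $|\zeta^\nu e^{ik\theta}|$ is then at most $K$ on the vertical sides and at most $1$ on the bottom. Hence $|\widehat g_\nu(k)|\le CK$.

If $\nu+k$ is odd, the integrand has period $\pi$, and the vertical sides cancel. Estimating the bottom side by \eqref{eq:zeta} gives
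\[
|\widehat g_\nu(k)|\le C\inf_{y>0}e^{ky-(w-1)\lambda(y)-y}\le C/K .
\]
Each parity occurs for exactly one of $\nu=w-1$ and $\nu=w$. This proves \eqref{eq:prod}. \qed

\end{document}
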